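# Two-party Cryptography against Fault-tolerant Quantum Computers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Commitment and oblivious transfer are impossible against cheaters with ideal quantum devices. A common remedy is to limit the cheater's quantum memory, but fault tolerance is designed to remove such limits. Here, we show that gate noise alone is enough. Our cheater owns an ideal quantum computer of unlimited size and can store and individually measure received qubits without error. Only the gate through which a received qubit enters this computer is noisy. Suppose that such gates are arbitrary unitaries of bounded size, followed by independent qubit noise whose environment the cheater cannot access. We prove that both tasks can then be realized, with statistical stand-alone security and at a positive rate, if and only if the noise is neither unitary nor pure dephasing. The honest parties only prepare and measure single qubits, which they exchange over a noiseless line. Their Pauli gate error must be known, but it may exceed the cheater's by any factor: it can be anything below $3/4$ for commitment, and up to $0.6\%$ for oblivious transfer. For a cheater whose CNOT gates have Pauli error $p\to0$, and a fixed nonzero honest error in this range, the oblivious transfer capacity is of order $p$ up to a logarithmic factor.

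## I. Introduction

Many tasks in a communication network involve two parties who do not trust each other. In a *commitment*, one party fixes a message which stays hidden until it is opened. In *oblivious transfer* (OT), a receiver learns one of two strings, and the sender does not learn which. OT is the basic primitive of secure two-party computation [1].

Quantum communication does not make these tasks possible [2]–[4], because a cheater can run the honest protocol in superposition and postpone his decisions. Security can be restored by assuming that his quantum memory is small or noisy [5]–[8], that he can only measure few qubits jointly [9], or that he cannot entangle qubits at all [10]. A large fault-tolerant quantum computer has none of these limitations, although all of its gates are noisy [11].

Fault tolerance also extends to communication. Building on work of Christandl and Müller-Hermes [12], Belzig, Christandl and Müller-Hermes [13] proved that the entanglement-assisted capacity of a channel $T$, with encoder and decoder circuits of gate error $p$, satisfies
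$$\lim_{p\to0}C^{ea}_{\mathcal F(p)}(T)=C^{ea}(T).$$
The remaining loss arises at the *interface*, where a physical qubit enters an error correcting code and the first gate is unprotected. More efficient interfaces have since been found [14], [15], but they also leave a residual error. For communication, this error is a small correction. We ask whether it can change which tasks are possible at all.

Wehner, Schaffner and Terhal [6, Sec. III-C] suggested that the unprotected encoding step might provide security against a fault-tolerant cheater, and noted that their bounds were too weak to show this. The analysis in [6], [7] covers attacks that store each qubit individually, and [7] needs the honest noise to be smaller than the storage noise. General attacks are treated in [8], but only for storage of limited size.

We show that the encoding step does provide security, provided that the line is noiseless and that the honest parties know the noise of their own devices. In the noise model of [12], [13], let the honest gate error be $q\le0.006$ and the cheater's be any $p\in(0,3/4]$. The number of OT bits per transmitted qubit then satisfies
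$$C^{\mathrm{OT}}_q(\mathbb G_p)\ge c\,p$$
for an absolute constant $c>0$. The cheater's size and running time are unrestricted, and $p$ may lie far below both $q$ and the fault-tolerance threshold. For our class of cheaters, we prove an upper bound $O(p\log(1/p))$ when $p\le q^2/9$. For arbitrary unitary gates of bounded size, we also determine exactly which qubit noise channels give security: all except the dephasing channels, among which we count the unitary ones.

Gate noise cannot simply be treated as a noisy channel between the parties. It acts after a gate chosen by the cheater, who may use entangled ancillas and may postpone his choice until the protocol has ended. Indeed, he can circumvent dephasing noise completely. He can also read BB84 states perfectly once their bases are announced.

Our main tool deals with all of these strategies at once. If a bit selects between the singlet and the triplet state of two qubits, then everything the cheater does with the pair can be reproduced from one of two fixed *non-orthogonal* pure states. We combine this with established ideas, namely commitment from unfair noisy channels [16], [17], OT from commitment [18], and quantum sampling [19]. The versions needed here are proved in full.

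In Section II, we define the cheaters, and in Section III, the tasks and the honest devices. Section IV contains the reduction to non-orthogonal states. We use it to construct commitments in Section V and to prove the coding theorem for OT in Section VI.

## II. Fault-affected circuits as adversaries

All systems are finite-dimensional, and distances are trace distances. Logarithms are binary, and $h$ is the binary entropy.

### A. Noisy circuits and their input gates

As in [12], [13], circuits consist of identity, Pauli, Hadamard, $T$ and CNOT gates, of discarding, and of preparations and measurements in the computational basis. In the *i.i.d. Pauli noise model* $\mathcal F(p)$, the channel
$$D_p(\rho)=(1-p)\rho+\tfrac p3(\sigma_x\rho\sigma_x+\sigma_y\rho\sigma_y+\sigma_z\rho\sigma_z)$$
acts on each qubit after every gate or preparation and before every measurement. Classical computation is noiseless.

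We grant the cheater more than fault tolerance could give him.

**Definition II.1 ($\mathbb G$-adversary).** Let $\mathbb G$ be a set of quantum channels, called *input gates*, each acting on at most $g$ qubits. A $\mathbb G$-adversary has a *core*, which is an ideal quantum computer of any size in any initial state. Every qubit he receives is initially *bare* and is stored without error. He can perform the following operations any finite number of times:

1. any instrument on the core;
2. any single-qubit instrument on a bare qubit, where the classical outcome goes to the core and the qubit stays bare;
3. any gate from $\mathbb G$ on bare qubits and core qubits, where the entire output goes to the core.

Each operation is selected according to the classical messages and outcomes so far. He may continue after the protocol has ended. His output is the final state of the core.

The environments of the input gates are not available to him. We consider two families:

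- $\mathbb G_p$ consists of $D_p$ and $(D_p\otimes D_p)\circ\mathrm{CNOT}$.
- For a qubit channel $\mathcal N$, the set $\mathbb G(\mathcal N,g)$ consists of all unitaries on $r\le g$ qubits followed by $\mathcal N^{\otimes r}$.

Every circuit affected by $\mathcal F(p)$ is a $\mathbb G_p$-adversary. A received qubit stays bare until its first CNOT gate, and the core simulates the rest of the circuit, including the noise. In particular, this covers every fault-tolerant scheme in this model, with every interface.

### B. Leaky input gates

We only need the environment of an input gate to see a weak signal of one observable per qubit.

**Definition II.2 (Leaky gate).** Let $0<\varepsilon\le1$. A channel on $r$ qubits with Stinespring isometry $V$ is *$\varepsilon$-leaky* if there are observables $Z_1,\dots,Z_r$ on the individual input qubits, each with eigenvalues $+1$ and $-1$, with the following property. For every nonempty $D\subseteq\{1,\dots,r\}$, some operator $H_D$ on the environment satisfies
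$$V^\dagger(\mathbb 1\otimes H_D)V=\prod_{j\in D}Z_j,\qquad\|H_D\|\le\varepsilon^{-|D|}.\tag{1}$$
A set of gates is $\varepsilon$-leaky if all its members are.

We call $\mathcal N$ a *dephasing channel* if $\mathcal N(\rho)=W\big((1-t)\rho+tZ\rho Z\big)W^\dagger$ for a unitary $W$, an observable $Z$ with eigenvalues $+1$ and $-1$, and some $t\in[0,1]$.

**Lemma II.3.**

1. For $0<p\le3/4$, the set $\mathbb G_p$ is $\varepsilon$-leaky with $\varepsilon=\sqrt{p(1-p)/3}$.
2. If $\mathcal N$ is not a dephasing channel, then $\mathbb G(\mathcal N,g)$ is $\varepsilon$-leaky for some $\varepsilon=\varepsilon(\mathcal N,g)>0$.

*Proof.* 1) Let $V=\sum_kK_k\otimes|k\rangle$, with $K_0=\sqrt{1-p}\,\mathbb 1$ and $K_k=\sqrt{p/3}\,\sigma_k$ for $k=x,y,z$. Then $V^\dagger(\mathbb 1\otimes|0\rangle\langle k|)V=\varepsilon\sigma_k$, which settles $D_p$. The observables $\sigma_z$ on the control and $\sigma_x$ on the target commute with CNOT. Tensor products of the operators $|0\rangle\langle k|/\varepsilon$ therefore give (1) for the noisy CNOT.

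2) Let $V$ be a Stinespring isometry of $\mathcal N$. By Appendix A, there is a $\nu\ge1$ such that each of $\mathbb 1,\sigma_x,\sigma_y,\sigma_z$ equals $V^\dagger(\mathbb 1\otimes H)V$ for some $H$ with $\|H\|\le\nu$. For a unitary $W$ on $r$ qubits, expand $W(\prod_{j\in D}\sigma_z^{(j)})W^\dagger$ in the Pauli basis. The coefficients have $\ell_2$-norm $1$ and hence $\ell_1$-norm at most $2^r$. So (1) holds with $\varepsilon=(2\nu)^{-g}$. ∎

The second part includes arbitrarily weak amplitude damping.

## III. Two-party cryptography with faultless or faulty devices

The two parties are connected in both directions by a noiseless qubit channel and a noiseless classical channel. Honest parties use classically controlled circuits affected by $\mathcal F(q)$, and apply at least one gate or measurement to each qubit they receive. Their faults are not visible to the other party. A protocol may depend on $q$ and on $\mathbb G$.

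### A. Commitment and oblivious transfer

**Definition III.1 (Commitment).** A commitment to $\ell$ bits is *$\delta$-secure* if the following hold.

1. An honest opening is accepted with probability at least $1-\delta$.
2. If the commitment is not opened, the outputs of a cheating verifier for any two messages are $\delta$-close.
3. For a cheating committer, the state after the commit phase has an extension by a classical variable $\hat w$ such that a message other than $\hat w$ is accepted with probability at most $\delta$.

For OT, we use the randomized form from [20], [6]. Chosen strings can be transferred by using the random ones as one-time pads.

**Definition III.2 (Oblivious transfer).** Alice outputs $S_0,S_1\in\{0,1\}^\ell$. Bob has an input $c\in\{0,1\}$ and outputs a string or $\bot$. The protocol is *$\delta$-secure* if the following hold.

1. If both are honest, Bob outputs $S_c$ with probability at least $1-\delta$.
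2. For a cheating Alice with output $A$, there is a state $\omega_{AS_0S_1}$, independent of $c$, with classical $S_j\in\{0,1\}^\ell\cup\{\bot\}$. For each $c$, the joint state of $A$ and Bob's output is $\delta$-close to $\omega_{AS_c}$.
3. For a cheating Bob with output $B$, the final state has an extension by a classical bit $\hat c$ such that $S_{1-\hat c}$ is $\delta$-close to uniform and independent of $(\hat c,S_{\hat c},B)$.

The *OT capacity* $C_q^{\mathrm{OT}}(\mathbb G)$ is the supremum of $\liminf\ell/n$ over sequences of protocols which transmit $n\to\infty$ qubits and are $\delta$-secure against $\mathbb G$-adversaries with $\delta\to0$.

We will use two standard facts about classical-quantum states. Here, $2^{-H_{\min}(X|B)}$ is the optimal probability of guessing $X$ from $B$.

- *Equipartition* [21]. For $\gamma>0$, the state $\rho_{XB}^{\otimes n}$ is $2^{-\Omega(n)}$-close to a subnormalized classical-quantum state with $H_{\min}(X^n|B^n)\ge n(H(X|B)-\gamma)$.
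- *Leftover hashing* [22]. For an independent two-universal hash function $f$ with $\ell$ output bits, $f(X)$ is $2^{-(H_{\min}(X|B)-\ell)/2}$-close to uniform and independent of $(f,B)$.

### B. The link between the honest devices

Let $\Pi_a=|\psi_-\rangle\langle\psi_-|$ be the singlet projector on two qubits, and let $\Pi_s=\mathbb 1-\Pi_a$. Set $\rho_a=\Pi_a$ and $\rho_s=\Pi_s/3$. These states are familiar from data hiding [23]. We identify the labels $a$ and $s$ with the eigenvalues $\sqrt3$ and $-1/\sqrt3$ of
$$\hat U=-\tfrac1{\sqrt3}\sum_{k=x,y,z}\sigma_k\otimes\sigma_k.$$
Under the distribution $P_0(a)=1/4$, $P_0(s)=3/4$, the label has mean $0$ and variance $1$.

To *send a sign* $x=\pm1$, an honest party draws a uniform axis $k$ and a uniform sign $b$, and sends two eigenstates of $\sigma_k$ with eigenvalues $b$ and $-xb$. To *read a pair*, an honest party measures both qubits along one uniformly random axis, and lets $Y$ be minus the product of the outcomes. Each preparation or measurement needs at most five locations, and we pad it to exactly five with identity gates.

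**Lemma III.3.** Let $\lambda=(1-4q/3)^{10}/\sqrt3$. Sending $x$ is equivalent to drawing a hidden label $U$ with $P(u|x)=P_0(u)(1+\lambda xu)$ and sending $\rho_U$. Reading a pair is equivalent to measuring $\hat U$, with hidden outcome $U$, and drawing $Y=\pm1$ with mean $\lambda U$.

*Proof.* The channel $D_q$ commutes with single-qubit unitaries and shrinks Bloch vectors by $1-4q/3$. Averaging over $k$ and $b$ gives the state $(\mathbb 1+\lambda x\hat U)/4=\sum_uP(u|x)\rho_u$. Averaging over the measurement axis gives the POVM $(\mathbb 1\pm\lambda\hat U)/2$. ∎

Thus a cheating sender can at best choose $U$, and a cheating receiver can at best learn $U$. The next section shows that a receiver with leaky input gates falls short of this.

## IV. The effective channel of a faulty receiver

**Theorem IV.1 (Effective channel).** Let $\mathbb G$ be an $\varepsilon$-leaky set of gates on at most $g$ qubits. Let $|\phi_a\rangle,|\phi_s\rangle\in\mathbb C^2$ be unit vectors with
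$$\langle\phi_a|\phi_s\rangle=\eta:=\frac{\varepsilon}{6g}.$$
Consider a $\mathbb G$-adversary whose only received qubits are pairs in the states $\rho_{u_1},\dots,\rho_{u_n}$, and who sends no qubits after the first pair has arrived. There is an unrestricted adversary, not depending on the labels, who receives $\phi_{u_1},\dots,\phi_{u_n}$ instead and reproduces his interaction and output exactly.

The proof uses the fact that two families of vectors with equal Gram matrices are related by an isometry. Related arguments appear in [24], [25] for transformations of states and for channel discrimination.

*Proof.* By refining outcomes, we may assume that each single-qubit instrument has one Kraus operator per outcome. Call a pair *untouched* while neither of its qubits has entered an input gate. Given the classical history, an untouched pair $i$ has been acted on by a known product $A_i\otimes B_i$ of Kraus operators. Set $M_i=A_i^\dagger A_i\otimes B_i^\dagger B_i$.

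For a tensor product $M$ of two positive operators, define
$$\Gamma(M)=\begin{pmatrix}\operatorname{Tr}M\rho_a&\eta\operatorname{Tr}M\rho_a\\ \eta\operatorname{Tr}M\rho_a&\operatorname{Tr}M\rho_s\end{pmatrix}.$$
The swap operator $\Pi_s-\Pi_a$ has nonnegative expectation in every product state, so
$$\operatorname{Tr}M\Pi_s\ge\operatorname{Tr}M\Pi_a.\tag{2}$$
Since $\eta^2\le1/3$, it follows that $\Gamma(M)\ge0$. Choose vectors $|\phi_a^M\rangle,|\phi_s^M\rangle\in\mathbb C^2$ with Gram matrix $\Gamma(M)$, taking $|\phi_u^{\mathbb 1}\rangle=|\phi_u\rangle$.

The simulator maintains the following invariant for all labels and all classical histories. Its unnormalized state equals the real one, except that the factor $(A_i\otimes B_i)\rho_{u_i}(A_i\otimes B_i)^\dagger$ of each untouched pair is replaced by $|\phi^{M_i}_{u_i}\rangle\langle\phi^{M_i}_{u_i}|$. These two factors have equal trace, so the invariant implies the theorem. It holds when a pair arrives. Operations that involve no untouched pair are carried out as they are, which leaves two cases.

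*Single-qubit instruments.* An outcome $o$ replaces $M_i$ by a product operator $M_{i,o}$, where $\sum_oM_{i,o}=M_i$. Since $\Gamma$ is linear, the map
$$|\phi_u^{M_i}\rangle\mapsto\sum_o|o\rangle|\phi_u^{M_{i,o}}\rangle,\qquad u\in\{a,s\},$$
preserves inner products. The simulator applies an isometry extending it and measures $o$.

*Input gates.* Let $I$ be the set of untouched pairs with a qubit in the gate, so that $|I|\le g$. For each $i\in I$, select one such qubit. By symmetry, we may call it the first qubit of the pair. Let $Z_i$ be its observable from Definition II.2.

Purify $\rho_a$ and $\rho_s$ with a register $R_i$ as
$$|\psi_-\rangle|0\rangle\qquad\text{and}\qquad\tfrac1{\sqrt3}\sum_{j=1}^3|t_j\rangle|j\rangle,$$
where the $|t_j\rangle$ form an orthonormal basis of the triplet space. Let $|\chi_{i,a}\rangle$ and $|\chi_{i,s}\rangle$ be the images of these vectors under $A_i\otimes B_i$. Write $\alpha_i=\operatorname{Tr}M_i\rho_a$.

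We claim that there are an eigenprojector $O_i$ of $Z_i$ and an operator $W_i$ on $R_i$ with
$$\langle\chi_{i,a}|O_i\otimes W_i|\chi_{i,s}\rangle=\alpha_i,\qquad\|W_i\|\le2\sqrt3.\tag{3}$$
Consider $|\xi\rangle=(A_i^\dagger O_iA_i\otimes B_i^\dagger B_i)|\psi_-\rangle$. The values of $\langle\psi_-|\xi\rangle$ for the two eigenprojectors are nonnegative and sum to $\alpha_i$. Choose $O_i$ so that the value is at least $\alpha_i/2$. Since $O_i$ has rank one, $|\xi\rangle$ is a product vector, and (2) gives
$$\|\Pi_s\xi\|\ge\|\Pi_a\xi\|\ge\alpha_i/2.$$
The inner product in (3) equals $3^{-1/2}\sum_j\langle\xi|t_j\rangle\langle0|W_i|j\rangle$. It can be made equal to $\alpha_i$ by a rank-one operator $W_i$ of norm $\sqrt3\,\alpha_i/\|\Pi_s\xi\|$. If $\alpha_i=0$, take $W_i=0$. This proves (3).

For $D\subseteq I$, expand $\prod_{i\in D}O_i=\prod_{i\in D}(\mathbb 1\pm Z_i)/2$, apply (1), and take Hermitian parts. This gives a Hermitian operator $H'_D$ on the environment $E$ of the gate with
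$$V^\dagger(\mathbb 1\otimes H'_D)V=\prod_{i\in D}O_i,\qquad\|H'_D\|\le\varepsilon^{-|D|}.\tag{4}$$

Next, define a block matrix $C$ of operators on $ER_I$, indexed by $u,v\in\{a,s\}^I$. Set $C_{uu}=\mathbb 1$. If $u$ and $v$ differ exactly on $D\neq\emptyset$, set
$$C_{uv}=\eta^{|D|}\,H'_D\otimes\bigotimes_{i\in D}W_i^{\#},$$
where $W_i^{\#}=W_i$ if $(u_i,v_i)=(a,s)$, and $W_i^{\#}=W_i^\dagger$ otherwise. The matrix $C$ is Hermitian. In each row, the norms of the off-diagonal blocks sum to at most
$$(1+2\sqrt3\,\eta/\varepsilon)^g-1\le e^{1/\sqrt3}-1<1.$$
Hence $C\ge0$, and we can write $C_{uv}=J_u^\dagger J_v$. Each $J_u$ is an isometry from $ER_I$ to a common space $E'$.

Let $Q_u=V\big(\bigotimes_{i\in I}|\chi_{i,u_i}\rangle\otimes\mathbb 1\big)$, where the identity acts on the remaining inputs of the gate. By (3) and (4),
$$(J_uQ_u)^\dagger(J_vQ_v)=Q_u^\dagger C_{uv}Q_v=\prod_{i\in I}\Gamma(M_i)_{u_iv_i}\cdot\mathbb 1.$$
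There is therefore a single isometry which maps
$$\bigotimes_{i\in I}|\phi_{u_i}^{M_i}\rangle\otimes|\beta\rangle\ \mapsto\ J_uQ_u|\beta\rangle$$
for all $u$ and all vectors $|\beta\rangle$ of the remaining inputs.

The simulator applies this isometry and discards $E'$. Since $J_u$ acts only on discarded systems, the result is the true output of the gate together with the other qubits of the pairs in $I$. From now on, the simulator holds these qubits itself, and the invariant is preserved. ∎

The overlap $\eta$ costs the receiver a fixed amount of information, however noisy the sender is.

**Lemma IV.2 (Entropy gap).** Let $q<3/4$ and let $X$ be a uniform sign. Let $U$ be its hidden label from Lemma III.3, and let $\Phi$ be a qubit in the state $\phi_U$. Then
$$H(X|\Phi)-H(X|U)\ \ge\ \Delta:=\frac{\eta^2\lambda^2}{3}=\frac{\varepsilon^2(1-4q/3)^{20}}{324\,g^2}.\tag{5}$$

The calculation is given in Appendix B.

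## V. Commitment with noisy devices

A cheating committer is tied to the labels $U$. Revealing about $H(X|U)$ hash bits per pair then ties him to $X$ as well. By Lemma IV.2, the verifier still lacks about $\Delta$ bits per pair, and these hide the message. The two rounds of hashing below follow [16], [17].

**Theorem V.1 (Commitment).** Let $q<3/4$, and let $\mathbb G$ be an $\varepsilon$-leaky set of gates on at most $g$ qubits. There is a polynomial-time commitment to $\lfloor n\Delta/2\rfloor$ bits which uses $n$ pairs and is $2^{-\Omega(n)}$-secure against $\mathbb G$-adversaries. The committer may even be unrestricted.

*Proof.* Set $\gamma=\Delta/8$, $b_1=\lceil n(H(X|U)+\gamma)\rceil$ and $b_2=\lceil n\gamma\rceil$. By (5), $b_1\le n$. A bar denotes the average over the $n$ positions. For $\zeta>0$ and a string $u$ of labels, let
$$\mathcal L(u)=\big\{x\in\{\pm1\}^n:\ |\bar x|\le\zeta,\ |\lambda\bar u|\le2\zeta,\ |\lambda\overline{xu}-\lambda^2|\le2\zeta\big\}.$$
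The three averages determine the joint type of $(x,u)$. As $\zeta\to0$, the constraints force this type towards the distribution of $(X,U)$. By counting types, we can fix $\zeta$ such that $|\mathcal L(u)|\le2^{b_1}$ for all $u$ and all large $n$.

To commit to a message $w$, the parties proceed as follows.

1. The committer sends $n$ uniform signs $X^n$. The verifier reads the pairs and obtains $Y^n$.
2. The verifier sends an $n$-wise independent hash function $f_1$ with $b_1$ output bits, and receives $f_1(X^n)$.
3. The verifier sends a two-universal hash function $f_2$ with $b_2$ output bits, and receives $f_2(X^n)$.
4. The committer sends a two-universal hash function $f_3$ with $\lfloor4\gamma n\rfloor$ output bits, together with $d=w\oplus f_3(X^n)$.

To open, the committer sends $x=X^n$. The verifier checks both hash values and the conditions
$$|\bar x|\le\zeta,\qquad|\bar Y|\le\zeta,\qquad|\overline{xY}-\lambda^2|\le\zeta.\tag{6}$$
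If they hold, he accepts $d\oplus f_3(x)$. In an honest run, $X$ and $Y$ have mean $0$ and $XY$ has mean $\lambda^2$, so correctness follows from Hoeffding's inequality.

*Cheating committer.* By Lemma III.3, we may assume that labels $U^n$ are measured in Step 1, before $f_1$ is drawn. The probability that $f_1$ maps some $n$ elements of $\mathcal L(U^n)$ to one value is at most
$$\binom{2^{b_1}}{n}2^{-b_1(n-1)}\le\frac{2^n}{n!}.$$
Otherwise, fewer than $n$ elements of the list agree with the first answer. The function $f_2$ separates them, except with probability $n^22^{-b_2}$. At most one $\hat x\in\mathcal L(U^n)$ then agrees with both answers. Set $\hat w=d\oplus f_3(\hat x)$, or $\hat w=0$ if there is no unique such string.

Any other message must be opened with some $x\notin\mathcal L(U^n)$. Given $U^n$, the $Y_i$ are independent of each other and of the committer's view, and have means $\lambda U_i$. By Hoeffding's inequality, such an $x$ passes (6) with probability at most $e^{-n\zeta^2/2}$.

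*Cheating verifier.* By Theorem IV.1, we may assume that he is unrestricted and receives $\Phi^n$. By equipartition and (5), up to an error $2^{-\Omega(n)}$,
$$H_{\min}(X^n|\Phi^n)\ge n(H(X|U)+7\gamma).$$
However he chooses $f_1$ and $f_2$, he could guess both answers with probability $2^{-b_1-b_2}$. After Step 3, the min-entropy is therefore at least $5\gamma n-2$. By leftover hashing, $f_3(X^n)$ is $2^{-\Omega(n)}$-close to uniform and independent of his view. ∎

**Remark V.2.** The last argument also applies if the verifier is given any further data that are initially independent of $(X^n,U^n)$. Within a larger protocol, the string $d$ of a commitment that is never opened can thus be replaced by an independent uniform string, at an error $2^{-\Omega(n)}$.

## VI. A coding theorem for oblivious transfer against fault-tolerant adversaries

We begin with an upper bound. It is a quantitative form of Lo's attack [4], in the spirit of [26].

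**Theorem VI.1.** If $q<3/4$ and $0\le p\le q^2/9$, then
$$C_q^{\mathrm{OT}}(\mathbb G_p)\le2\big(h(p)+p\log3\big).$$

*Proof.* We first show that an honest party is equivalent to an ideal party who applies $D_p$ to each received qubit on arrival. If the first operation on the qubit is a single-qubit gate or a measurement, this follows from $p\le q$.

If it is a CNOT, let $\mathcal D$ apply $D_p$ to those inputs for which this gate is the first operation. The inverse $\mathcal D^{-1}$ is a real combination of Pauli conjugations. Its identity coefficient is at least $1$, and all other coefficients are at least $-p$. The coefficients of $D_q\otimes D_q$ are at least $q^2/9$ and sum to $1$. Hence
$$\mathcal P=(D_q\otimes D_q)\circ\mathrm{CNOT}\circ\mathcal D^{-1}\circ\mathrm{CNOT}$$
has coefficients at least $q^2/9-p\ge0$. So $\mathcal P$ is a channel, and the noisy CNOT equals $\mathcal P\circ\mathrm{CNOT}\circ\mathcal D$.

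A $\mathbb G_p$-adversary can thus take in every qubit through $D_p$ and run the purified honest strategy in his core, keeping a copy of each classical message. If both parties do this, the final state $\Psi^c_{ABE}$ is pure, where $E$ is the environment of the $n$ channels $D_p$. By subadditivity, $H(E)\le n(h(p)+p\log3)$.

Condition 2 of Definition III.2 makes $\Psi_A^0$ and $\Psi_A^1$ $2\delta$-close. By Uhlmann's theorem, a unitary on $BE$ maps $\Psi^0$ to within $2\sqrt\delta$ of $\Psi^1$. In the state $\Psi^0$, the string $S_0$ can therefore be guessed from $BE$ with error at most $\delta$, and $S_1$ with error at most $3\sqrt\delta$. Fano's inequality gives
$$H(S_0S_1|BE)\le4\sqrt\delta\,\ell+o(1),$$
where $o(1)$ depends only on $\delta$ and vanishes with it. Condition 3 and the continuity of conditional entropy [27] give $H(S_0S_1|B)\ge(1-2\delta)\ell-o(1)$. Subtracting, we obtain
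$$(1-6\sqrt\delta)\,\ell\le I(S_0S_1:E|B)+o(1)\le2H(E)+o(1).\tag{7}$$
This proves the claim. ∎

In the other direction, the cheater's noise need not exceed any threshold. Only its type matters.

**Theorem VI.2 (Characterization of the noise that gives security).** Let $\mathcal N$ be a qubit channel, let $g\ge2$, and consider $\mathbb G(\mathcal N,g)$-adversaries.

1. If $\mathcal N$ is not a dephasing channel, then commitment is possible for every $q<3/4$, and OT is possible for every $q\le0.006$. Both have positive rate and vanishing error.
2. If $\mathcal N$ is a dephasing channel, then neither task is possible with vanishing error, for any $q$.

**Corollary VI.3.** For $q\le0.006$ and $0<p\le3/4$,
$$C_q^{\mathrm{OT}}(\mathbb G_p)\ge2\cdot10^{-7}\,p(1-p).$$

In particular, if all parties have the same gate error $p\le0.006$, then OT is possible exactly when $p>0$. The positive statements about OT follow from the next theorem.

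**Theorem VI.4 (Lower bound on the OT capacity).** Let $q\le0.006$, and let $\mathbb G$ be an $\varepsilon$-leaky set of gates on at most $g$ qubits. With $\Delta$ from (5),
$$C_q^{\mathrm{OT}}(\mathbb G)\ge\Delta/900.$$
This rate is achieved by polynomial-time protocols in which the honest parties only prepare and measure single qubits. With $n$ transmitted qubits, the error is $2^{-\Omega(\sqrt n)}$. A cheating Bob may even be unrestricted.

*Proof.* We first construct a blockwise version of the protocol of [18] and check its correctness and rate. We then treat a cheating Alice, using that the commitments hide, and a cheating Bob, using that they bind.

*The protocol.* Fix $\tau>0$ such that
$$\tfrac18-2\tau-\beta-0.0375>0.015,\qquad\beta:=(\tfrac12+\tau)\,h\Big(\frac{0.01+2\tau}{1/2+\tau}\Big).\tag{8}$$
This is possible because the left side exceeds $0.0167$ at $\tau=0$.

Divide $N=\kappa m^2$ positions into $m$ blocks of length $\kappa m$. Here, $\kappa$ is a constant integer so large that, for large $m$, commitments to $2\kappa m$ bits have error at most $4^{-m}$ in Theorem V.1 and Remark V.2. Set $N'=\lfloor(1/4-\tau)N\rfloor$ and $\ell=\lfloor N/100\rfloor$.

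Preparing and measuring a BB84 state takes five locations in total. When the bases agree, the error probability is $(1-(1-4q/3)^5)/2\le0.02$. Since $1-h(0.02)>0.85$, there are linear codes of length $N'$ and rate at least $0.85$ which correct such independent errors in polynomial time, with failure probability $2^{-\Omega(N')}$ [28].

1. Alice sends $N$ BB84 states with uniform bits $z_i$ and uniform bases $\theta_i$. Bob measures in uniform bases $\hat\theta_i$ and obtains bits $\hat z_i$. Call position $i$ *matched* if $\theta_i=\hat\theta_i$.
2. For each block, Bob separately commits to its values $(\hat\theta_i,\hat z_i)$.
3. Alice announces a uniformly random set $\mathcal T$ of blocks to be tested, and Bob opens them. She aborts if an opening is rejected, or if more than $(0.02+\tau)N/4$ matched tested positions have $\hat z_i\ne z_i$.
4. Alice announces her bases. Among the untested positions, Bob draws a uniform set $I_c$ of $N'$ matched ones and a uniform set $I_{1-c}$ of $N'$ unmatched ones. He aborts if this is impossible, and otherwise sends $(I_0,I_1)$.
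5. Alice aborts unless these are disjoint sets of $N'$ untested positions. For $j=0,1$, she sends the syndrome of $z_{I_j}$ and a two-universal hash function $F_j$ with $\ell$ output bits. She outputs $S_j=F_j(z_{I_j})$. Bob corrects $\hat z_{I_c}$ and applies $F_c$.

After an abort, Alice outputs independent uniform strings and Bob outputs $\bot$.

Each count in Steps 3 and 4 is a sum of $m$ independent contributions in $[0,N/m]$, one per block. By Hoeffding's inequality, honest parties abort with probability $2^{-\Omega(m)}$. Correctness then follows from the choice of the code. The number of transmitted qubits is
$$N+2m\lceil4\kappa m/\Delta\rceil\le9N/\Delta,$$
which gives the stated rate.

*Cheating Alice.* She sends all her qubits before receiving any. We apply Theorem IV.1 to all pairs of all commitments at once.

Her challenge may depend on the commitments. We therefore write the final state as a sum of $2^m$ subnormalized branches, one for each value of $\mathcal T$. An earlier abort is counted as $\mathcal T=\emptyset$.

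Fix one value $\mathcal T$. Its branch is also produced by an experiment in which Bob stops unless the challenge is $\mathcal T$. In this experiment, the commitments outside $\mathcal T$ are never opened. By Remark V.2, we can replace their strings $d$ by independent uniform strings, changing the branch by at most $m4^{-m}$.

After this change, Bob's messages before Step 4 do not depend on his untested bases or outcomes. The matched untested positions form a uniformly random subset, independent of Alice's view. Hence the distribution of $(I_0,I_1)$, including the abort event, does not depend on $c$.

Bob's output uses only the qubits in $I_c$, measured in the announced bases. We thus obtain the same branch if he draws $(I_0,I_1)$ directly, applies his noisy measurement in the announced bases to both sets, decodes both strings $S_0,S_1$, and outputs $S_c$. On abort, set $S_0=S_1=\bot$.

This defines a subnormalized state $\omega^{\mathcal T}_{AS_0S_1}$ which does not depend on $c$. Summing over $\mathcal T$ and normalizing gives condition 2 of Definition III.2, with error $O(m2^{-m})$.

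*Cheating Bob.* Alice's preparation noise is a depolarizing channel that Bob could apply himself, so we may give him noiseless states. Equivalently, Alice sends halves of maximally entangled pairs and measures her halves in the bases $\theta_i$ only when she needs the outcomes.

After Step 2, let $(\hat\theta,\hat z)$ be the classical values given by the binding property. Except with probability $m4^{-m}$, all accepted openings agree with them. We may therefore let Alice use these values in her test. The variables $\mathcal T$ and $\theta$ are uniform and independent of the state at this point.

We now follow the sampling argument of [19]. Label the basis $\hat\theta$ of Alice's $N$ qubits by error patterns $e\in\{0,1\}^N$, where $e$ stands for the outcome $\hat z\oplus e$. For a fixed $e$, the weight on matched tested positions has mean $|e|/4$, and the weight on untested positions has mean $|e|/2$. By Hoeffding's inequality over the blocks, both are within $\tau N/4$ of their means, except with probability $2^{-\Omega(m)}$.

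Let $P_{\mathcal T,\theta}$ project onto the patterns which pass the test but have untested weight above $(0.01+2\tau)N$. These projectors are diagonal in one basis, so the preceding estimate gives
$$\mathbb E_{\mathcal T,\theta}\,P_{\mathcal T,\theta}\le2^{-\Omega(m)}\,\mathbb 1.$$
By the gentle measurement lemma, we may apply $\mathbb 1-P_{\mathcal T,\theta}$ at an average error $2^{-\Omega(m)}$. At a further error $2^{-\Omega(m)}$, we may assume that at most $(1/2+\tau)N$ positions are untested, and that at most $(1/4+\tau)N$ of them are matched.

If the test passes, Alice's untested qubits are supported on the span of a set $\mathcal E$ of at most $2^{\beta N}$ patterns. This remains true after conditioning on Bob's message $(I_0,I_1)$. For large $m$, one of his two sets contains at least $(1/8-2\tau)N$ unmatched positions. Define $\hat c$ so that this set is $I_{1-\hat c}$.

Given all classical data so far, a purification of the state has the form $|\Psi\rangle=\sum_{e\in\mathcal E}|e\rangle|b_e\rangle$. By the Cauchy–Schwarz inequality,
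$$|\Psi\rangle\langle\Psi|\le|\mathcal E|\sum_{e\in\mathcal E}|e\rangle\langle e|\otimes|b_e\rangle\langle b_e|.$$
In the mixture on the right, Alice's outcomes at unmatched positions are uniform and independent of each other and of everything else. Therefore,
$$H_{\min}(z_{I_{1-\hat c}}\,|\,z_{I_{\hat c}}B)\ge(\tfrac18-2\tau-\beta)N.$$
The syndrome of $z_{I_{1-\hat c}}$ has at most $0.0375N$ bits. By (8), the min-entropy is still at least $0.015N$ once it is sent. Since $\ell\le0.01N$, leftover hashing gives condition 3, with total error $2^{-\Omega(m)}$. ∎

*Proof of Theorem VI.2.* The first part follows from Lemma II.3 and Theorems V.1 and VI.4.

For the second part, let $\mathcal N$ dephase in the eigenbasis of $Z$. The adversary prepares a Bell pair in his core. To one half of it and a received qubit, he applies the unitary that maps the Bell basis to the product eigenbasis of $Z$. The four basis states remain orthogonal under $\mathcal N\otimes\mathcal N$, so the core learns the Bell outcome without error.

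The received qubit has thus been teleported perfectly into the core. Every quantum strategy is therefore available to him, including the purification of a noisy honest party. Commitment is then impossible by [2], [3]. OT is impossible by (7) with trivial $E$. ∎

*Proof of Corollary VI.3.* Insert $g=2$, $\varepsilon^2=p(1-p)/3$ and $(1-4q/3)^{20}\ge0.85$ into Theorem VI.4. ∎

## VII. Conclusion and open problems

Fault tolerance lets noisy devices compute as reliably as ideal ones and communicate at almost the same rates. We have shown that it does not let them cheat as well. In the language of resource inequalities used in [13], with free classical communication and a common gate error $0<p\le0.006$, our coding theorem reads
$$[q\to q]\ \ge_{FT(p)}\ \Omega(p)\,[\mathrm{OT}],$$
where qubits are counted in both directions. At $p=0$, no such inequality holds at any positive rate.

The upper bound and the second part of Theorem VI.2 use the ideal core granted in Definition II.1. Dephasing might still give security against a cheater whose ancillas are noisy as well. It also remains to close the logarithmic gap between Theorem VI.1 and Corollary VI.3. We have not optimized the rate constants or the value $0.006$.

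Our protocols rely on known honest noise, a noiseless line, and input gates of bounded size. It would be interesting to quantify how far these assumptions can be relaxed, to establish composable security, and to treat optical receivers with infinite-dimensional inputs.

## Appendix A: Qubit noise that is not dephasing

**Lemma A.1.** Let $\mathcal N$ be a qubit channel with Stinespring isometry $V$. If the operators $V^\dagger(\mathbb 1\otimes H)V$ do not exhaust all $2\times2$ matrices, then $\mathcal N$ is a dephasing channel.

*Proof.* These operators form a subspace which contains $\mathbb 1$ and is closed under adjoints. If it is proper, it is orthogonal to a nonzero traceless Hermitian matrix. In a suitable input basis, this matrix is proportional to $|0\rangle\langle0|-|1\rangle\langle1|$.

Then $V|0\rangle$ and $V|1\rangle$ have the same marginal on the environment. Hence $V|1\rangle=(W\otimes\mathbb 1)V|0\rangle$ for a qubit unitary $W$. Since the two vectors are orthogonal, $\operatorname{Tr}W\sigma=0$ for $\sigma=\mathcal N(|0\rangle\langle0|)$.

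We claim that $W$ is off-diagonal in an eigenbasis of $\sigma$. If the eigenvalues $1-t$ and $t$ of $\sigma$ differ, this follows from $(1-t)W_{00}+tW_{11}=0$ and $|W_{00}|=|W_{11}|$. If $\sigma=\mathbb 1/2$, then $W$ is a traceless qubit unitary, which is off-diagonal in some basis.

In the corresponding Schmidt basis of the environment, the Kraus operators are $\sqrt{1-t}\,W_0$ and $\sqrt t\,W_1$, with $W_0$ a diagonal unitary and $W_1$ an off-diagonal unitary. The traceless unitary $W_0^\dagger W_1$ is a phase times an observable $Z$ with eigenvalues $+1$ and $-1$. Thus $\mathcal N(\rho)=W_0\big((1-t)\rho+tZ\rho Z\big)W_0^\dagger$. ∎

## Appendix B: The entropy gap

*Proof of Lemma IV.2.* We work in nats. A qubit with Bloch vector of length $|r|$ has entropy $\ln2-F(r)$, where $F'(r)=\operatorname{artanh}r$ and $F''(r)=1/(1-r^2)$.

Suppose that $U=a$ has probability $(1-z)/2$. Then $H(U)=\ln2-F(z)$, and the Bloch vector of $\Phi$ has length $r(z)=\sqrt{\eta^2+(1-\eta^2)z^2}$. Differentiating twice gives
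$$(F\circ r)''=(1-\eta^2)\left[\frac1{1-r^2}-\frac{\eta^2}{r^2}\Big(\frac1{1-r^2}-\frac{\operatorname{artanh}r}{r}\Big)\right].$$
The inner bracket equals $\sum_{j\ge1}\frac{2j}{2j+1}r^{2j}$, which is at least $\frac23\,r^2/(1-r^2)$. Using $1-r^2=(1-\eta^2)(1-z^2)$, we obtain
$$(F\circ r)''\le\frac{1-2\eta^2/3}{1-z^2}.$$
Hence $G=F-F\circ r$ satisfies $G''\ge2\eta^2/3$ on $(-1,1)$, and it is continuous on $[-1,1]$.

Given $X=x$, the parameter is $z_x=(1-\sqrt3\lambda x)/2$, so $z_X$ has variance $3\lambda^2/4$. Therefore,
$$H(X|\Phi)-H(X|U)=I(X:U)-I(X:\Phi)=\mathbb E\,G(z_X)-G(\mathbb E\,z_X)\ge\frac{\eta^2\lambda^2}{4}.$$
In bits, this is at least $\eta^2\lambda^2/3$. ∎
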